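# The Price of Equal Treatment in Financial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jackson and Pernoud (2025) show that it can be optimal to regulate identical banks differently. We ask how much is lost when this is forbidden. The social loss is forgone returns plus a fixed cost per default. Suppose that each of $n$ banks could cover its gross liabilities by holding only the safe asset. Then, on any debt network and with any correlation of returns, equal treatment multiplies the minimal loss by at most $\max_{1\le k\le n} 2nk/(2n+k(k-1))\approx\sqrt{n/2}$, and this bound is attained for every $n$. Under the same assumption, a rule based on repeated stress tests guarantees about twice that factor. If bailouts are also available, at $\gamma\in[2,n]$ times the cost of a default, the worst case is of order $\min\{\gamma,\sqrt{\gamma\log_\gamma n}\}$. If the safe asset covers only net liabilities, there are no bailouts, and defaulting banks pay nothing, the worst case rises to about $n/2$.

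## 1 Introduction

A bank's reserves protect its creditors, and through them other banks. Once a few banks are safe enough to interrupt a cascade, restricting the others may not be worth the forgone returns. Jackson and Pernoud (2025) show that the optimal regulation can therefore distinguish between banks that are identical in every respect. They also note that such a policy may face legal obstacles.

This raises the question of how much a regulator gives up by treating identical banks identically. Any rule based on size, risk, or network centrality has that property, so the answer limits what all such rules can guarantee. We call the ratio of the lowest social loss under equal treatment to the lowest loss overall the *price of equal treatment*. Throughout, every default has the same fixed cost.

We make three contributions. Each assumes that a bank holding only the safe asset could pay all of its debts, as in Sections 4.1 and 5.3 of Jackson and Pernoud (2025).

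First, we find the exact worst-case price over all networks of $n$ banks and all return distributions. One well-placed bank can prevent nearly $n$ defaults, so one might expect a price proportional to $n$. It is instead about $\sqrt{n/2}$. A policy that saves much on reserves protects only a small share of each class of identical banks. By symmetry, those banks are unlikely to be among the first that a cascade reaches, so the policy must tolerate many defaults.

Second, we give an explicit equal-treatment rule. It runs repeated stress tests and raises the reserves of the banks that fail *early*. Up to an error that vanishes with the number of tests, its loss is within a factor $\sqrt{2n}+1$ of the best discriminatory regulation.

Third, we determine how far ex post bailouts substitute for ex ante discrimination. If a bailout costs $\gamma\in[2,n]$ times as much as a default, the worst-case price is $\min\{\gamma,\sqrt{\gamma\log_\gamma n}\}$, up to universal constants.

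The assumption on debts matters. If just two banks violate it, by an arbitrarily small amount, the price can approach $(n-1)/2$. The square-root bound nonetheless holds without the assumption in the symmetric core in which Jackson and Pernoud found asymmetric regulation.

**Related Literature.** The closest result is Proposition 6 of Jackson and Pernoud (2025). It gives sufficient conditions for asymmetry in a complete core, but does not bound the gain. Other reasons to differentiate identical agents appear in Winter (2004) and Beale et al. (2011). Feldman et al. (2026) bound the cost of equal pay in team contracts.

In financial networks, Papachristou and Kleinberg (2022) study a price of fairness for budgeted bailouts under Gini constraints, without bankruptcy costs. It can be unbounded when bailouts are indivisible. Detering, Grell, and Meyer-Brandis (2026) impose permutation symmetry on learned intervention policies and examine the cost of fairness numerically. Klages-Mundt and Minca (2022) and Jackson and Pernoud (2024) show that optimal interventions are computationally hard. We know of no earlier tight bound on the cost of symmetric ex ante regulation, and no earlier approximation guarantee for this regulation problem on general networks.

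Several of our tools are borrowed. We order defaults as in Eisenberg and Noe (2001) and Rogers and Veraart (2013). The comparison of symmetric and unrestricted optima parallels the symmetry gap of Vondrák (2013). Rounding at a random threshold and repeated sampling are standard in covering problems (Williamson and Shmoys, 2011). The analysis of the stress-test rule adapts the charging argument of Bar-Yehuda and Even (1981). The tradeoff in our ring example is familiar from inoculation games (Aspnes, Chang, and Yampolskiy, 2006).

## 2 A Model of Regulation in a Debt Network

We use the model of Jackson and Pernoud (2025), with fixed bankruptcy costs (their case $a=0$).

### 2.1 Banks, Investments, and Defaults

The banks are $N=\{1,\dots,n\}$, with $n\ge2$, and node $0$ represents depositors. Bank $j$ owes $D_{ij}\ge0$ to $i$. Bank $i$'s total claims are $D_i^A=\sum_jD_{ij}$ and its total liabilities are $D_i^L=\sum_jD_{ji}$.

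Each bank invests one unit. Bank $i$ puts a share $s_i\in[0,1]$, its *reserves*, in a safe asset with gross return $1+r$. The rest goes into a risky asset with gross return $p_i\ge0$ and finite premium $\Delta_i=\mathbb E[p_i]-(1+r)>0$. The joint distribution of $p$ is arbitrary. The portfolio is worth
$$x_i=s_i(1+r)+(1-s_i)p_i .$$

Let $y_j$ be the fraction of its debts that bank $j$ pays, so that bank $i$ has assets $A_i=x_i+\sum_jD_{ij}y_j$. If $A_i\ge D_i^L$, then $y_i=1$. Otherwise $i$ defaults, society bears a cost $\chi>0$, and $y_i=(A_i-\chi)^+/D_i^L$.

We select the greatest solution $y$ and write $F(s)$ for the random set of defaulting banks. There is *zero recovery* if defaulting banks pay nothing, as happens when $\chi\ge\max_iD_i^L$.

Except in Section 5.2, we assume that the safe asset covers gross liabilities:
$$D_i^L\le1+r\quad\text{for all }i. \tag{G}$$

### 2.2 Regulation and Equal Treatment

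A regulation sets a minimum reserve for each bank. Under (G), shareholders hold exactly the minimum (Lemma 2 in the Appendix), so we identify a regulation with $s\in[0,1]^n$. Expected surplus is $\sum_i\mathbb E[p_i]-L(s)$, where the *social loss* is
$$L(s)=C(s)+\chi\,\mathbb E|F(s)|,\qquad C(s)=\sum_i\Delta_is_i .$$

A *symmetry* is a permutation of the banks that preserves all debts, including deposits, and the joint distribution of returns. Two banks are *identical* if some symmetry maps one to the other. A regulation satisfies *equal treatment* if it gives identical banks the same reserves.

Let $L^*$ be the infimum of $L$ over all regulations, and $L^{eq}$ its infimum under equal treatment. The *price of equal treatment* is
$$\mathcal P=L^{eq}/L^*,$$
with $0/0=1$. It is a ratio of losses, not of total surpluses.

## 3 A Motivating Example

Six banks form a ring. Each owes $1/3$ to the next bank and $1/3$ to depositors. Let $r=0$ and $\chi=2$. With probability $1/2$ there is a crisis, in which one bank, drawn uniformly, has return $0$ and the others have return $1/2$. Otherwise returns are high and nobody defaults. The loss is thus $C(s)$ plus the expected number of defaults in a crisis.

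Call a bank *protected* if $s_i\ge1/3$. If the bank with return $0$ is protected, everyone is solvent. If it is not, it defaults. A bank with return $1/2$ survives its debtor's default exactly when it is protected, so the cascade runs until it meets a protected bank.

Let $\Delta_i=3$, so that protecting one bank costs $1$. Under equal treatment the regulator protects everyone or no one, and loses at least $6$ either way. Protecting two opposite banks costs $2$ and leads to zero, one, or two defaults with equal probability, for a loss of $3$.

Equal treatment therefore doubles the loss. As we show next, no six-bank economy satisfying (G) has a higher price.

## 4 A Square-Root Law

### 4.1 The Exact Worst Case

Define
$$\Pi_n=\max_{k\in\{1,\dots,n\}}\frac{2nk}{2n+k(k-1)}=\sqrt{n/2}+O(1).$$

**Proposition 1.** *Under (G), $\mathcal P\le\Pi_n$ for every debt network and every distribution of returns. For every $n\ge2$, some economy satisfying (G) has $\mathcal P=\Pi_n$.*

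For instance, $\Pi_6=2$, $\Pi_{15}=3$, and $\Pi_{28}=4$.

For intuition, take any regulation and a number $\tau\in(0,1)$. Within each class of identical banks, give everyone the lowest reserve that is exceeded by at most a share $\tau$ of the class. This multiplies the cost of reserves by at most $1/\tau$.

Now consider a cascade under the new regulation. By symmetry, the chance that the original regulation gives higher reserves to one of its first $j$ banks is at most $j\tau$. So even if the cascade reaches all $n$ banks, the original regulation would have suffered about $1/(2\tau)$ defaults. Balancing the two effects gives a square root. Choosing $\tau$ at random gives the exact constant.

### 4.2 A Rule Based on Stress Tests

That construction starts from an optimal regulation, which the regulator may be unable to find. The following rule does not need one.

A stress test lists defaults in waves. The first wave consists of the banks that are insolvent even if paid in full. Each later wave consists of the banks that become insolvent once the earlier waves' debts are settled, with all other banks still paying in full.

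Let $k=\lceil\sqrt{2n}\,\rceil$. For each realization of returns, order the defaulting banks by wave, breaking ties uniformly at random, and let $K=\min\{|F(s)|,k\}$. Give the first $K$ banks the scores $K,K-1,\dots,1$, and give all others zero. Let $w_i(s)$ be bank $i$'s expected score. Starting from $s^0=0$, perform $M$ updates:
$$s_i^{t+1}=\min\Big\{1,\;s_i^t+\frac{\chi\,w_i(s^t)}{M\Delta_i}\Big\}.$$

**Proposition 2.** *Under (G), $s^M$ satisfies equal treatment and*
$$L(s^M)\le\big(\sqrt{2n}+1\big)\Big(L^*+\frac kM\,L(0)\Big).$$

By Proposition 1, no equal-treatment rule can improve on this guarantee by more than a factor of about two.

The score records how early a bank fails. Net financial centrality instead records the bankruptcy costs saved by changing that bank's portfolio alone. The two differ when, for example, two banks fail together and either would bring down the system. Neither then has much net financial centrality, but both have high scores.

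## 5 Bailouts and Large Gross Exposures

### 5.1 Bailouts as a Substitute for Discrimination

Suppose that, after observing returns, the regulator can bail out any set $B$ of banks at a cost of $\gamma\chi$ each. These banks pay in full and do not default. Let $F(s,B)$ be the set of remaining defaults. The loss becomes
$$L_\gamma(s)=C(s)+\chi\,\mathbb E\Big[\min_{B\subseteq N}\big(\gamma|B|+|F(s,B)|\big)\Big].$$

The regulator commits to bailouts that depend on the announced requirements and on returns, so requirements still bind. Equal treatment constrains only $s$. Let $\mathcal P_\gamma$ be the resulting price. When $\gamma\ge n$, bailouts never help and Proposition 1 applies.

**Proposition 3.** *Let $2\le\gamma\le n$ and $\Psi=\min\{\gamma,\sqrt{\gamma\log_\gamma n}\}$. Under (G), $\mathcal P_\gamma\le\min\{\gamma,9\Psi\}$. Some $n$-bank economy satisfying (G) has $\mathcal P_\gamma\ge\Psi/16$.*

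The bound $\gamma$ comes from bailing out every bank in the first wave. The better bound comes from imitating discrimination after the fact. The regulator draws several random relabelings of the best discriminatory policy, and rescues the threatened banks that one of them would have protected. About $\log_\gamma n$ draws suffice.

If $n$ is at most a fixed power of $\gamma$, the square-root law thus holds with $\gamma$ in place of $n$. A price of order $\gamma$ requires at least exponentially many banks in $\gamma$.

### 5.2 When the Safe Asset Covers Only Net Liabilities

We return to the model without bailouts and drop (G). In this subsection the regulator sets portfolios directly.

Reserves lower a bank's portfolio value when $p_i>1+r$. Under (G) this is harmless, since the bank is then solvent in any case. Without (G), higher reserves can cause a default.

**Proposition 4.** *Suppose that there is zero recovery and that $D_i^L-D_i^A\le1+r$ for all $i$. Then $\mathcal P\le(n+1)/2$. For every $n\ge4$ and $\varepsilon>0$, some such economy has $\mathcal P\ge(n-1)/2-\varepsilon$, even though only two banks violate (G), each by at most $\varepsilon$.*

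There is now a second reason to discriminate. A safer bank survives one kind of crisis and a riskier bank survives another. Making two identical banks different can ensure that one of them always survives, which no common portfolio achieves.

The symmetric core of Jackson and Pernoud (2025, Section 5.1.1) violates (G). With the periphery's bankruptcy costs included in $\chi$, as in their analysis, it is covered by the next result.

**Proposition 5.** *Suppose that all banks are identical, each owes $D_0\le1+r$ to depositors, returns take values in $\{0,R\}$, and there is zero recovery. Then $\mathcal P\le\Pi_n$, whatever the size of interbank debts.*

## 6 Discussion

### 6.1 The Choice of Instrument

Apart from making requirements bind, (G) serves only to ensure that higher reserves never cause a default. Suppose instead that $s_i$ is additional equity, so that $x_i=p_i+s_i$, raised at a social cost $\Delta_is_i$. That monotonicity is then automatic, and the upper bounds in Propositions 1–3 hold on every debt network. The linear price in Proposition 4 therefore comes from using portfolio restrictions as the instrument.

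### 6.2 Concluding Remarks

Our bounds are worst cases, and a calibrated network may have a much smaller price. They take debts and the correlation of returns as given, and they use a common bankruptcy cost. We have not determined the constants in Proposition 3. We also do not know whether a regulator who may discriminate, but has limited computing power, can guarantee a factor of smaller order than $\sqrt n$.

## References

Aspnes, J., K. Chang, and A. Yampolskiy (2006): "Inoculation Strategies for Victims of Viruses and the Sum-of-Squares Partition Problem," *Journal of Computer and System Sciences*, 72.

Bar-Yehuda, R., and S. Even (1981): "A Linear-Time Approximation Algorithm for the Weighted Vertex Cover Problem," *Journal of Algorithms*, 2.

Beale, N., D. Rand, H. Battey, K. Croxson, R. May, and M. Nowak (2011): "Individual versus Systemic Risk and the Regulator's Dilemma," *PNAS*, 108.

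Detering, N., F. Grell, and T. Meyer-Brandis (2026): "Reinforcement Learning for Global-Local Control of Dynamic Networks with Applications to Systemic Risk," arXiv:2610.29906.

Eisenberg, L., and T. Noe (2001): "Systemic Risk in Financial Systems," *Management Science*, 47.

Feldman, M., Y. Gal-Tzur, T. Ponitka, and M. Schlesinger (2026): "Equal-Pay Contracts," arXiv:2601.15478.

Jackson, M. O., and A. Pernoud (2024): "Credit Freezes, Equilibrium Multiplicity, and Optimal Bailouts in Financial Networks," *Review of Financial Studies*, 37.

Jackson, M. O., and A. Pernoud (2025): "Optimal Regulation and Investment Incentives in Financial Networks," arXiv:2506.16648.

Klages-Mundt, A., and A. Minca (2022): "Optimal Intervention in Economic Networks Using Influence Maximization Methods," *European Journal of Operational Research*, 300.

Papachristou, M., and J. Kleinberg (2022): "Allocating Stimulus Checks in Times of Crisis," *Proceedings of the ACM Web Conference*.

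Rogers, L. C. G., and L. Veraart (2013): "Failure and Rescue in an Interbank Network," *Management Science*, 59.

Vondrák, J. (2013): "Symmetry and Approximability of Submodular Maximization Problems," *SIAM Journal on Computing*, 42.

Williamson, D., and D. Shmoys (2011): *The Design of Approximation Algorithms*, Cambridge University Press.

Winter, E. (2004): "Incentives and Discrimination," *American Economic Review*, 94.

## Appendix A: Proofs

### Preliminaries

Fix $p$. For $S\subseteq N$, let $y(S,s)$ be the greatest payment vector when banks in $S$ follow the payment rule and all others pay in full. Let $I(S,s)$ be the set of banks with $A_i<D_i^L$ at these payments. Then $F(s,B)=I(N\setminus B,s)\setminus B$ and $F(s)=F(s,\emptyset)$.

The payment rule is nondecreasing in assets, so $y(S,s)$ exists by Tarski's theorem and is nonincreasing in $S$. It depends on portfolios only through $(x_i)_{i\in S}$, and is nondecreasing in these values.

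**Lemma 1.** *Let $S\cap B=\emptyset$.*

*(a) $I(S,s)$ grows with $S$. In particular, $I(S,s)\setminus B\subseteq F(s,B)$.*

*(b) If $I(S,s)\setminus B\subseteq S$, then $y(S,s)=y(N\setminus B,s)$ and $F(s,B)\subseteq S$.*

*(c) Under (G), if $v\in I(S,s)$ and $s'\le s$ on $S\cup\{v\}$, then $v\in I(S,s')$.*

*Proof.* Part (a) follows from the monotonicity of $y$ in $S$.

In (b), all banks outside $S\cup B$ are solvent at $y(S,s)$. This vector therefore solves the equations defining $y(N\setminus B,s)$, so $y(S,s)\le y(N\setminus B,s)$. Monotonicity in $S$ gives equality.

For (c), a bank with $x_i\ge1+r$ is solvent whatever it receives. Payments and solvency are thus unchanged if $x_i$ is replaced by
$$\min\{x_i,1+r\}=1+r-(1-s_i)(1+r-p_i)^+,$$
which is nondecreasing in $s_i$. ∎

The next lemma is a version of Proposition 1 of Jackson and Pernoud (2025) that allows atoms.

**Lemma 2.** *Under (G), and for any bailout set that is a given function of $p$, a bank's expected equity is strictly decreasing in its reserves.*

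*Proof.* Let $a_i$ be bank $i$'s receipts at $y(N\setminus(B\cup\{i\}),s)$, which do not depend on $s_i$. By Lemma 1(a,b), its equity is $(x_i+a_i-D_i^L)^+$. The expectation $e(q)$ of this is convex in $q=1-s_i$. By (G), the expression in parentheses is nonnegative at $q=0$, so $e(q)\ge e(0)+q\Delta_i$. A convex function with this property is strictly increasing. ∎

Write $T=1/\Pi_n\le1$ and $h_j(\tau)=\tau+(1-j\tau)^+$.

**Lemma 3.** *If $1\le J\le n$ and $0\le\tau_1\le\dots\le\tau_J$, then $\frac1J\sum_{j\le J}h_j(\tau_j)\ge T$.*

*Proof.* The function $\psi=\frac1n\sum_{j\le n}h_j$ is piecewise linear, with kinks at $1/k$ for $k\le n$. It satisfies $\psi(0)=\psi(1)=1$ and increases beyond $1$. Since $\psi(1/k)=\frac1k+\frac{k-1}{2n}$, its minimum is $T$.

The indices with $j\tau_j<1$ form an initial segment $\{1,\dots,l\}$, possibly empty. Let $\tau^*=\max\{\tau_l,1/(l+1)\}$, with $\tau_0=0$. For $j\le l$ we have $\tau_j\le\tau^*\le1/j$. For $j>l$ we have $1/j\le\tau^*\le\tau_j$.

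Because $h_j$ is nonincreasing up to $1/j$ and increasing afterwards, $h_j(\tau_j)\ge h_j(\tau^*)$ in both cases. Finally, $h_j(\tau^*)$ is nonincreasing in $j$, so its average over $j\le J$ is at least $\psi(\tau^*)\ge T$. ∎

*Relabeling and rounding.* Given any regulation $s^*$, let $\tilde s_i=s^*_{g(i)}$, where $g$ is a uniformly random symmetry independent of $p$. Every realization of $\tilde s$ has the same cost and the same loss as $s^*$. For $\tau\in[0,1)$, define
$$\sigma_i(\tau)=\min\{z\ge0:\Pr(\tilde s_i>z)\le\tau\}.$$
Identical banks have the same marginal distribution under $\tilde s$, so $\sigma(\tau)$ satisfies equal treatment. It is a nonincreasing, right-continuous step function of $\tau$, and
$$\Pr\big(\tilde s_i>\sigma_i(\tau)\big)\le\tau,\qquad\int_0^1C(\sigma(\tau))\,d\tau=C(s^*).\tag{1}$$

*Conventions for examples.* The examples for Propositions 1 and 3 have $r=0$, $\chi=2$, and a crisis with probability $1/2$, in which all returns are at most $1$. Any positive premia can be obtained by choosing the non-crisis returns, which then exceed $1$. There is zero recovery, nobody defaults outside a crisis, and each expected default in a crisis adds $1$ to the loss.

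### Proof of Proposition 1

*Upper bound.* Fix $s^*$ and draw $\tau$ uniformly from $[0,T)$. By (1), $\mathbb E_\tau C(\sigma(\tau))\le C(s^*)/T$.

Fix $p$. By Lemma 1(c), $F(\sigma(\tau))$ grows with $\tau$. For each bank that defaults at some $\tau<T$, call the least such $\tau$ its entry time. We list these banks as $v_1,\dots,v_J$, with entry times $\tau_1\le\dots\le\tau_J$, so that
$$v_j\in I\big(\{v_1,\dots,v_{j-1}\},\sigma(\tau_j)\big).$$

To do so, go through the entry times in increasing order. At entry time $\tau$, suppose that the set $S$ listed so far is a proper subset of $F(\sigma(\tau))$. Lemma 1(b) then gives a bank in $I(S,\sigma(\tau))\setminus S$. It belongs to $F(\sigma(\tau))$ by Lemma 1(a), and we append it. We repeat until $S=F(\sigma(\tau))$.

By Lemma 1(c,a), $v_j\in F(\tilde s)$ whenever $\tilde s\le\sigma(\tau_j)$ on $\{v_1,\dots,v_j\}$. By (1), this has probability at least $(1-j\tau_j)^+$. Lemma 3 now gives
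$$\mathbb E_\tau|F(\sigma(\tau))|=\frac1T\sum_{j\le J}(T-\tau_j)\le\frac1T\sum_{j\le J}(1-j\tau_j)^+\le\frac1T\,\mathbb E_g|F(\tilde s)|.$$
Taking expectations over $p$ and adding costs yields $L^{eq}\le\mathbb E_\tau L(\sigma(\tau))\le\Pi_nL(s^*)$.

*Attainment.* Let $k$ attain the maximum defining $\Pi_n$. Then $k\ge2$. Form a ring of $k$ banks with the debts and crisis returns of Section 3.

If $k<n$, add $n-k$ downstream banks, and replace each ring bank's deposits by a debt of $\eta=1/(3(n-k))$ to each of them. A downstream bank owes $\eta$ to depositors and has return $0$ in a crisis. It defaults exactly when its reserves are below $\eta$ and all ring banks default.

Choose the premia so that protecting one ring bank costs $n/k$, and reserves of $\eta$ at a downstream bank cost $n$. The ring banks are identical. An equal-treatment regulation therefore either costs at least $n$ or lets all $n$ banks default in a crisis. Hence $L^{eq}\ge n$.

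If exactly one ring bank is protected, the number of defaults in a crisis is uniform on $\{0,\dots,k-1\}$. Hence $L^*\le n/k+(k-1)/2=n/\Pi_n$. ∎

### Proof of Proposition 2

The cumulative waves are $S_0=\emptyset$ and $S_{m+1}=I(S_m,s)$. By Lemma 1(a,b), they increase to $F(s)$. If $s^t$ is invariant under all symmetries, so are $w(s^t)$ and $s^{t+1}$. This proves equal treatment.

Fix any regulation $s^*$, a round $t$, a return vector, and a tie-breaking order. Let $K_t=\min\{|F(s^t)|,k\}$, and let $v_1,v_2,\dots$ be the ordered defaults. By Lemma 1(a), $v_j\in I(\{v_1,\dots,v_{j-1}\},s^t)$.

By Lemma 1(c,a), either $v_j\in F(s^*)$ or $s^t_{v_l}<s^*_{v_l}$ for some $l\le j$. Summing over $j\le K_t$ and taking expectations gives
$$\mathbb EK_t\le\mathbb E|F(s^*)|+\sum_iw_i(s^t)\,\mathbf 1\{s_i^t<s_i^*\}.\tag{2}$$

For each $i$, the rounds $t<M$ with $s_i^t<s_i^*$ form an initial segment. In all but the last of them, $s_i^{t+1}<s_i^*\le1$, so $\chi w_i(s^t)/M=\Delta_i(s_i^{t+1}-s_i^t)$. These terms sum to at most $\Delta_is_i^*$. In the last one, $w_i(s^t)\le k\Pr(i\in F(0))$, because $F(s^t)\subseteq F(0)$. Summing (2) therefore gives
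$$U:=\frac\chi M\sum_{t=0}^{M-1}\mathbb EK_t\le L(s^*)+\frac kML(0).$$

The scores in round $t$ total $K_t(K_t+1)/2$, so $C(s^M)\le\frac{k+1}2U$. Since $k\le n$, we also have $|F(s^M)|\le|F(s^t)|\le\frac nkK_t$ for every $t$, so $\chi\mathbb E|F(s^M)|\le\frac nkU$. Finally, $\frac{k+1}2+\frac nk\le\sqrt{2n}+1$. ∎

### Proof of Proposition 3

Write $\kappa=\log_\gamma n\ge1$.

*Step 1: the bound $\gamma$.* Let $\underline L(s)=C(s)+\chi\mathbb E|I(\emptyset,s)|$. Every bank in $I(\emptyset,s)$ either defaults or is bailed out. By Lemma 1(b), bailing out all of them prevents all defaults. Thus $\underline L\le L_\gamma\le\gamma\underline L$.

The function $\underline L$ is a sum of terms that each depend on one $s_i$, and identical banks have the same term. Equal treatment therefore does not raise its infimum, and $\mathcal P_\gamma\le\gamma$.

*Step 2: the bound $9\Psi$.* By Step 1 we may assume $\kappa<\gamma$, so that $\Psi=\sqrt{\gamma\kappa}\ge\kappa$. Set $\tau=1/(2\Psi)$ and $d=1+\lceil2\kappa\rceil\le4\kappa$. Then
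$$d\le4\Psi,\qquad\gamma d\tau\le2\Psi,\qquad(2\tau)^{d-1}\le\gamma^{-\kappa}=1/n.\tag{3}$$
Fix $s^*$ and let $\sigma=\sigma(\tau)$. By (1), $C(\sigma)\le C(s^*)/\tau=2\Psi C(s^*)$.

Fix $p$. For each realization of $\tilde s$, let $B$ be an optimal bailout set, $F=F(\tilde s,B)$, and $Q=\{v:\tilde s_v>\sigma_v\}$. Put
$$f=\mathbb E|F|,\qquad\beta=\mathbb E|B|,\qquad\lambda=f+\gamma\beta.$$
It suffices to find a bailout set $B'$ with $\gamma|B'|+|F(\sigma,B')|\le9\Psi\lambda$.

If $I(\emptyset,\sigma)$ is empty, take $B'=\emptyset$. Otherwise, any bank in that set lies in $F\cup B$ with probability at least $1-\tau$, so $\lambda\ge1/2$. Take $d$ independent copies $(\tilde s^a,B^a,F^a,Q^a)$ and define
$$Z=\bigcap_a(Q^a\cup F^a),\qquad B'=\bigcup_aB^a\cup\Big(Z\cap\bigcup_aQ^a\Big),\qquad W=Z\setminus B'.$$
For every $a$, the set $W$ is contained in $F^a$ and is disjoint from $Q^a$ and $B^a$.

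Let $v\in I(W,\sigma)\setminus B'$. If $v\notin Q^a$, then $\tilde s^a\le\sigma$ on $W\cup\{v\}$, and Lemma 1(c,a) gives $v\in F^a$. Hence $v\in Z$, and so $v\in W$. By Lemma 1(b), $F(\sigma,B')\subseteq W\subseteq F^1$.

It remains to count bailouts. Let $f_v=\Pr(v\in F)$ and $q_v=\Pr(v\in Q\cup F)\le\tau+f_v$. If $f_v\ge\tau$, then $q_v^{d-1}\le q_v\le2f_v$. Otherwise $q_v^{d-1}\le1/n$ by (3). Independence and a union bound give
$$\mathbb E\Big|Z\cap\bigcup_aQ^a\Big|\le d\tau\sum_vq_v^{d-1}\le d\tau(2f+1).$$
Using (3) and $1\le2\lambda$,
$$\mathbb E\big[\gamma|B'|+|F(\sigma,B')|\big]\le4\Psi\gamma\beta+2\Psi(2f+1)+f\le9\Psi\lambda.$$
Some realization of $B'$ is therefore as required.

*Step 3: a family of economies.* Take $m$ source banks and an integer $0\le b<m$. For each set $H$ of $m-b$ sources, create $\mu$ downstream banks. Each of these is owed $\eta$ by every source in $H$ and owes $\eta$ to depositors. Choose $\eta$ so that each source owes $1$ in total. All returns are $0$ in a crisis, and (G) holds.

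In a crisis, a source is insolvent unless it is protected, which here means $s_i=1$. A downstream bank is insolvent exactly when all of its sources default and it is unprotected, meaning $s_i<\eta$.

All sources are identical, as are all downstream banks. Choose the premia so that protecting either class in full costs $\Lambda$. An equal-treatment regulation that costs less than $\Lambda$ then protects no bank.

*Step 4: choosing the parameters.* If $\gamma<4$, then $\Psi/16<1$ and any economy will do. Assume $\gamma\ge4$.

Suppose first that $\kappa<8$. Take $b=0$, $m=\lfloor\sqrt\gamma\rfloor$, $\mu=n-m$, and $\Lambda=\gamma$. With no protection, either some bank is bailed out or all $n\ge\gamma$ banks default. Equal treatment thus loses at least $\gamma$. Protecting one source loses at most $\gamma/m+m\le3\sqrt\gamma$. Hence $\mathcal P_\gamma\ge\sqrt\gamma/3\ge\Psi/9$.

Suppose next that $\kappa\ge8$. Take
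$$h=\big\lfloor\min\{\kappa/8,\gamma/4\}\big\rfloor\ge1,\qquad q=\big\lfloor\sqrt{\gamma/h}\big\rfloor\ge2,\qquad t=\lceil\log_q\gamma\rceil,$$
and set $b=ht$, $m=qb$, $\Lambda=\gamma b$, and $\mu=\lceil\Lambda\rceil$.

Since $t\le\gamma$, we have $b\le\gamma^2/4$ and $m+\mu\le\gamma^3$. Since $q^t\le\gamma q\le\gamma^{3/2}$,
$$\binom mb\le(eq)^b\le q^{3ht}\le\gamma^{9h/2}.$$
The economy therefore has at most $\gamma^{8h}\le n$ banks. Add banks with no debts or claims to reach $n$.

With no protection, bailing out $b$ or more sources costs at least $\Lambda$. If fewer are bailed out, some set $H$ defaults entirely, and each of its $\mu$ downstream banks defaults or is bailed out. Equal treatment thus loses at least $\Lambda$.

Now protect $t$ sources, together with every downstream bank whose set $H$ contains none of them. These make up a share $\prod_{i=0}^{t-1}\frac{b-i}{m-i}\le q^{-t}$ of the downstream banks. With no bailouts, only sources default. The loss divided by $\Lambda$ is at most
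$$\frac tm+q^{-t}+\frac m\Lambda\le\frac1{qh}+\frac1\gamma+\frac q\gamma\le\frac4{\sqrt{\gamma h}}.$$
As $h\ge\min\{\kappa/16,\gamma/8\}$, we obtain $\mathcal P_\gamma\ge\sqrt{\gamma h}/4\ge\Psi/16$. ∎

### Proof of Proposition 4

*Upper bound.* Given $s^*$, we construct two equal-treatment regulations. The first, $\bar s$, gives each class of identical banks its largest reserve under $s^*$. The second, $\hat s$, gives each class the reserve of a uniformly chosen member. Then $C(\bar s)\le nC(s^*)$ and $\mathbb EC(\hat s)=C(s^*)$. Also, $\hat s_i$ and $\tilde s_i$ have the same distribution.

Fix $p$ and let $F_0=I(\emptyset,\bar s)$. A bank in $F_0$ has $x_i<D_i^L-D_i^A\le1+r$, and hence $p_i<1+r$. So under every $s\le\bar s$ it is insolvent even when paid in full, and it pays nothing.

For such $s$, whether $i\in I(F_0,s)$ therefore depends only on $s_i$. The expected size $z$ of $I(F_0,s)\setminus F_0$ is thus the same under $\hat s$ and $\tilde s$. Lemma 1(a,b) gives
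$$\mathbb E|F(\tilde s)|\ge|F_0|+z,\qquad\mathbb E|F(\hat s)|\le|F_0|+nz,\qquad|F(\bar s)|\le n|F_0|.$$
It follows that $2L^{eq}\le L(\bar s)+\mathbb EL(\hat s)\le(n+1)L(s^*)$.

*Lower bound.* Let $r=0$, $\chi\ge2$, $0<u\le\min\{1/8,\varepsilon/3\}$, and $\eta=1/(n-3)$. There are three kinds of banks:

- A trigger bank owes $4u$ to each of two twins.
- Each twin owes $u$ to the other twin, $2u$ to depositors, and $\eta$ to each downstream bank. So it has $D^L_i=1+3u$ and $D^A_i=5u$.
- Each of $n-3$ downstream banks owes $\eta$ to depositors.

There are four crisis states, each of probability $1/10$. They are the two rows below, with either twin in the role of the first.

| State | First twin | Second twin | Trigger | Downstream |
|---|---|---|---|---|
| Low | $1-4u$ | $1-2u$ | $1$ | $0$ |
| High | $1+2u$ | $1+4u$ | $0$ | $0$ |

In the remaining state the twins have return $2$, so their premium is $0.6$. The other returns in that state are so high that reserves of $8u$ at the trigger, or of $\eta$ at a downstream bank, cost at least $n\chi$. Consider regulations with reserves below those levels. The trigger then defaults exactly in the high states, and the downstream banks default exactly when both twins do.

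Let $q$ be a twin's risky share. The twin is solvent when $q(p_i-1)$ plus its receipts is at least $3u$. This gives the following conditions for solvency.

| State | First twin, paid by the second | Second twin, paid by the first | Second twin, unpaid by the first |
|---|---|---|---|
| Low | $q\le1/2$ | always | $q\le1/2$ |
| High | $q=1$ | $q\ge1/2$ | $q\ge3/4$ |

A common $q>1/2$ brings down both twins in the low states. A common $q\le1/2$ brings down both in the high states. Hence $L^{eq}\ge0.2(n-1)\chi$.

With risky shares $(1,1/2)$ for the twins and no other reserves, the two low states have one and zero defaults, and the two high states have one and two. Hence $L^*\le0.3+0.4\chi$. The ratio of these bounds tends to $(n-1)/2$ as $\chi\to\infty$. ∎

### Proof of Proposition 5

Since all banks are identical, each bank's interbank claims equal its interbank debts. The regulation $s^u$ that gives every bank reserves $D_0/(1+r)$ therefore prevents all defaults. Given $s^*$, let $\tau$ be the share of banks with at least this reserve.

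Fix $p$. List the laissez-faire defaults $v_1,\dots,v_J$ by wave, so that $v_j$ is insolvent at $s=0$ when its predecessors pay nothing.

Suppose that $v_1,\dots,v_j$ all have reserves below $D_0/(1+r)$ under $\tilde s$. Then they all default, by induction. Indeed, a bank with return $0$ has $x_i<D_0$, and a bank with return $R>1+r$ has a portfolio worth no more than under laissez-faire.

This event has probability at least $(1-j\tau)^+$, so
$$\mathbb E_g|F(\tilde s)|\ge\sum_{j\le J}(1-j\tau)^+\ge\frac Jn\sum_{j\le n}(1-j\tau)^+.$$
Taking expectations over $p$, and applying Lemma 3 with $n$ equal values $\tau_j=\tau$,
$$L(s^*)\ge\tau L(s^u)+\frac1n\sum_{j\le n}(1-j\tau)^+L(0)\ge T\min\{L(s^u),L(0)\}\ge L^{eq}/\Pi_n.\qquad∎$$
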